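# A Sharp Round Threshold for Linear Speedup in High-Dimensional Strongly Convex Federated Optimization with Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated method has linear speedup when $M$ devices are about as accurate as one machine holding all their samples. FedAQ (Youn, Kumar and Abernethy, 2022) attains it in $\tilde{\mathcal O}(M^{1/3})$ rounds, while quantization inflates its error bound by $1+q$. We determine how far both costs can be reduced, with exact leading constants. We study homogeneous $\mu$-strongly convex objectives with condition number $\kappa\ge4$, gradient oracles of variance $\sigma^2$, and stateless clients making $\tau$ queries in each of $K$ rounds. As the dimension grows, the minimax squared distance to the optimum is $\sigma^2/(\mu^2n_{\rm eff})$, where

$$n_{\rm eff}=pM\tau\big[(K-K_0)_++\mathcal O(\sqrt\kappa)\big],\qquad K_0=\frac{\ln(pM)}{-2\ln(1-\kappa^{-1/2})}.$$

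Here $p=1-(\frac q{1+q})^r$ for $r$ uploads per round through a worst-case unbiased quantizer, and $p=1-4^{-b}$ for messages of $b$ bits per coordinate. The formula requires $pM\ge1$, sufficiently many local steps, and an initial distance bound above a client's noise level. That bound, in noise units, and $K$ must be at most polynomial in $pM$. The lower bound covers arbitrary randomized local computation, and a quantized triple momentum method matches it.

## 1 Introduction

Federated learning trains one model on data that stays on many devices. Communication with the server is usually the scarce resource, so methods are compared by the rounds and bits they need to make full use of $M$ devices.

Local updates reduce the number of rounds. For homogeneous strongly convex problems, federated averaging reaches linear speedup in $\tilde{\mathcal O}(M)$ rounds (Khaled et al., 2020), and its accelerated form needs $\tilde{\mathcal O}(M^{1/3})$ (Yuan and Ma, 2020). Quantization reduces the bits. Youn et al. (2022) combine the two ideas in FedAQ, which uploads two quantized iterates per round. They argue that multiplying the local work by $1+q$ pays for quantization without extra rounds.

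This leaves two questions: how many rounds are needed, and how much local work must be traded for lost precision? Accelerated minibatch SGD already needs only $\mathcal O(\sqrt\kappa\log(MT))$ unquantized rounds, where $T=K\tau$. The lower bound of Woodworth et al. (2021) decays like $\exp(-K\log M/\sqrt\kappa)$. For initial errors polynomial in $M$, it does not force the number of rounds to grow with $M$.

| Result | Rounds for error $M^{o(1)}\sigma^2/(\mu^2MT)$ | Error factor from quantization |
|---|---|---|
| FedAQ (Youn et al., 2022) | $\tilde{\mathcal O}(M^{1/3})$ | $\mathcal O(1+q)$ |
| Accelerated minibatch SGD (Ghadimi and Lan, 2013) | $\mathcal O(\sqrt\kappa\log(MT))$ | unquantized |
| Lower bound of Woodworth et al. (2021) | no growth with $M$ | unquantized |
| **Our lower and upper bounds** (Corollary 4.1) | $\dfrac{(1+o(1))\ln M}{-2\ln(1-\kappa^{-1/2})}$ | $1/p$ asymptotically |

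Table 1: Results for fixed $\kappa$ and $p$ as $M\to\infty$, with $T$ and the initial error polynomial in $M$. The last row uses the high-dimensional, stateless model of Section 2.

We answer both questions under the assumptions of Section 2.

1. **Rounds.** There is a threshold at $K_0$. Before it, the minimax error contracts at the exact rate of sequential noiseless optimization, $(1-\kappa^{-1/2})^2$ per round. After it, each round contributes $pM\tau$ samples. In the polynomial regime of the abstract, the transition takes $\mathcal O(\sqrt\kappa)$ rounds. With $p=1$, the lower bound also covers stateful clients and unlimited messages.

2. **Quantization.** Past the threshold, local work must be multiplied by exactly $1/p$ to recover the unquantized gain per round. With FedAQ's budget of two uploads, this factor is $1+q^2/(1+2q)$. With $b$ bits per coordinate, no code improves on $1/(1-4^{-b})$.

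Related work is discussed in Appx. A.

## 2 Problem setup

A server and $M$ clients minimize one function $F:\mathbb R^d\to\mathbb R$. In each of $K$ rounds, the server sends each client an arbitrary instruction. The client makes $\tau$ adaptive oracle queries and uploads a message. The server finally outputs $\hat w$. All parties may randomize and know the problem parameters.

Clients are *stateless*, as in FedAQ: they know about earlier rounds only what the server tells them.

### 2.1 Assumptions

**Assumption 2.1.** Uploads follow one of two rules.

* **(Q)** A message consists of $r$ independent calls to a quantizer $Q$, on inputs that the client may choose adaptively. The quantizer satisfies $\mathbb EQ(v)=v$ and $\mathbb E\|Q(v)-v\|^2\le q\|v\|^2$. We set $p=1-(\frac q{1+q})^r$.
* **(B)** A message is one of at most $2^{bd}$ symbols, with $b>0$. We set $p=1-4^{-b}$.

FedAQ follows (Q) with $r=2$. With $q=0$ and $r=\tau$, clients can upload every reply, and the model contains all intermittent-communication algorithms.

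**Assumption 2.2.** $F$ is $\mu$-strongly convex and $L$-smooth, and its minimizer satisfies $\|w^*\|\le R$.

**Assumption 2.3.** A query at $w$ returns a fresh random vector $g$ with $\mathbb Eg=\nabla F(w)$ and $\mathbb E\|g-\nabla F(w)\|^2\le\sigma^2$.

**Assumption 2.4.** With $\kappa=L/\mu$, $S=pM$ and $\Lambda=\mu^2R^2\tau/\sigma^2$, we have $\kappa\ge4$, $S\ge1$, $\Lambda\ge1$ and $\tau\ge\kappa\ln(3\Lambda)$.

### 2.2 Notation

Let $\mathcal E_d$ be the minimax value of $\mathbb E\|\hat w-w^*\|^2$ in dimension $d$. The worst case is over objectives, oracles and, under (Q), quantizers. Define

$$n_{\rm eff}=\frac{\sigma^2}{\mu^2\limsup_{d\to\infty}\mathcal E_d},\qquad \theta=1-\frac1{\sqrt\kappa},\qquad K_0=\frac{\ln S}{2\ln(1/\theta)}.$$

Linear speedup means $n_{\rm eff}=\Omega(MT)$. The letter $C$ denotes absolute constants that may change between lines.

## 3 FedTQ algorithm

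Our upper bound uses **Fed**erated **T**riple momentum with **Q**uantization (FedTQ). It is stated in full as Algorithm 1 in Appx. B.

### 3.1 Local warm-up and accelerated server updates

Local SGD first brings the model to the accuracy that one client could reach in $\sqrt\kappa$ rounds. The clients then upload minibatch gradients at a common point $w_k^{\rm md}$. With $\hat g_k$ their decoded average, the server computes

$$\begin{aligned}w_k^{\rm md}&=\nu_kw_k+(1-\nu_k)w_k^{\rm ag},\\ w_{k+1}^{\rm ag}&=w_k^{\rm md}-\eta_k\hat g_k/\mu,\\ w_{k+1}&=(1-\alpha_k)w_k+\alpha_k(w_k^{\rm md}-\hat g_k/\mu).\end{aligned}\tag{1}$$

The weight $\alpha_k$ is constant for $\lceil K_0\rceil$ rounds and then decreases harmonically.

### 3.2 Communication with quantization

A client spends its whole message on one vector $v$. Under (Q), it sets $e_0=v$ and $e_{i+1}=e_i-Q(e_i)/(1+q)$ for $i<r$. From the $r$ outputs, the server recovers $\hat Q(v)=(v-e_r)/p$. Under (B), $\hat Q$ is a random spherical code, described in Appx. D.2.

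## 4 Convergence analysis

The lower bound hides the minimizer behind a chain of $N$ levels. In earlier chains, a level is one coordinate that the oracle reveals rarely. The luckiest of $M$ clients can then cross several levels in a round.

We give each level many coordinates and keep it closed until a prescribed fraction is found. With high probability, no client finds that fraction alone. The fraction can shrink geometrically along the chain, so the optimal sequential rate is preserved up to one constant factor. Behind the chain lies a Gaussian estimation problem, on which the first $N$ rounds give no information (Lemma C.1). This yields

$$n_{\rm eff}\le\tau\big[S(K-N)+C\sqrt\kappa\,\theta^{-2N}\big]\qquad(0\le N\le K),$$

which is Theorem C.5.

For the upper bound, we compare consecutive server potentials (Lemma D.1) and then sum over rounds (Theorem D.4). The two theorems combine as follows.

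**Corollary 4.1.** *Under Assumptions 2.1–2.4, let*
$$\Delta=\sqrt\kappa+\frac{\ln\Lambda}{\ln(1+S)}+\frac{\ln(1+K)}S.$$
*Then, for every $K\ge1$,*
$$(K-K_0)_+-C\Delta\ \le\ \frac{n_{\rm eff}}{pM\tau}\ \le\ (K-K_0)_++C\sqrt\kappa.$$
*If also $\Lambda\le(1+S)^{\sqrt\kappa}$ and $3\lceil\sqrt\kappa\rceil\le K\le K_0$, then $n_{\rm eff}$ is within an absolute factor of $\tau\sqrt\kappa\,\theta^{-2K}$.*

**Remark 4.2.** Fix $\kappa$ and $p$. Let $M\to\infty$ with $\Lambda$ polynomial in $M$ and $K/K_0\to c>0$. Then
$$\frac{n_{\rm eff}}{MT}\longrightarrow p\Big(1-\frac1c\Big)_+.$$
For example, one bit per coordinate and $3K_0$ rounds make exactly half of the samples count. Youn et al. estimate $q\approx0.346$ in their strongly convex experiment. For that value and two uploads, the minimax price of quantization is $1.071$, in place of $1.346$.

## A Related works

The closest lower bound is Corollary 1 of Woodworth et al. (2021), who remark that they do not expect its exponential terms to be tight. Novoselov et al. (2026) extend their approach to interpolation, again with a gap polylogarithmic in $M$. The rare-progress oracle in these works comes from Arjevani et al. (2023). We use it together with the soft projection of Carmon et al. (2020). Tyurin (2025) requires several coordinates for each step of progress in a nonconvex chain.

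For one machine with exact gradients, the rate $\theta^2$ is attained by Van Scoy et al. (2018) and Taylor and Drori (2023). Drori and Taylor (2022) prove it optimal. Our chain widens a smoothed maximum of their kind, and our potential adds noise terms to that of Taylor and Drori. The last warm-up stage is standard accelerated SGD (Lan, 2012; Vaswani et al., 2019).

He et al. (2023) give order-level compression bounds for heterogeneous objectives and zero-respecting algorithms. We borrow their unbiased repeated compression. The constant $1-4^{-b}$ comes from Shannon's rate-distortion theory and appears for single compressors in Safaryan et al. (2022). Our estimation step follows the van Trees method of Gill and Levit (1995) and Barnes et al. (2020).

## B Algorithm details

Dividing $F$ and its oracle by $\mu$, we take $\mu=1$ from now on.

In a *local round* with damping $\lambda$, client $m$ runs $\tau$ SGD steps from $w$ and reaches $w^m$. The server sets $w\leftarrow w+\frac\lambda M\sum_m\hat Q(w^m-w)$.

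In a *gradient round* at $y$, each client averages $\tau$ replies at $y$ and uploads the result through $\hat Q$. The server's average is $\hat g$.

**Algorithm 1 (FedTQ).** Let $\bar k=\lceil\sqrt\kappa\rceil$ and $K_1=\lceil\ln\Lambda/\ln(1+S)\rceil+2\bar k$.

1. From $w=0$, run $K_1-2\bar k$ local rounds with $\lambda=S/(S+1)$. In each, the first $\lceil\tau/2\rceil$ step sizes are $1/\kappa$, and the rest are $1/(\kappa+1),1/(\kappa+2),\dots$
2. For $j=0,\dots,\bar k-1$, run a local round with $\lambda=1/2$ and step size $4/(\tau(j+8))$.
3. Set $x=z=w$. For $j=0,\dots,\bar k-1$, run a gradient round at $y=(jx+2z)/(j+2)$. Update $x\leftarrow y-\hat g/(2\kappa)$ and $z\leftarrow z-(j+1)\hat g/(8\kappa)$.
4. Set $w_0=w_0^{\rm ag}=x$. Run (1) for $K-K_1$ gradient rounds and output the last $w_k$.

### B.1 Parameter condition set

In step 4, we use
$$\omega=1+\frac{64}S,\qquad\bar\alpha=\frac1{\omega\sqrt\kappa},\qquad\eta_k=\omega\alpha_k^2,\qquad\nu_k=\frac{2\alpha_k(1-\alpha_k)}{1-\eta_k}.\tag{2}$$
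The first $\lceil K_0\rceil$ values of $\alpha_k$ equal $\bar\alpha$. The later ones are $1/(t+1)$ for $t=t_0,t_0+1,\dots$, where $t_0=\lceil1/\bar\alpha\rceil$. Thus $\alpha_k$ is nonincreasing, and
$$\alpha_k^2\le\eta_k\le\min\{\alpha_k,1/\kappa\},\qquad\tfrac43\alpha_k\le\nu_k\le2\alpha_k\le1,\qquad128\bar\alpha\le S.\tag{3}$$

## C Missing proofs for the lower bound

### C.1 Proof of Lemma C.1

**Lemma C.1.** *Let $\kappa\ge11/3$ and $0\le N\le K$. There is $D>0$ with $D^{-2}\le C\tau\sqrt\kappa\,\theta^{-2N}/\sigma^2$ for which the following holds. For every $\epsilon>0$ there is $d_0$ such that, for all large $d'$, some random family of instances $F_\zeta$ on $\mathbb R^{d_0}\times\mathbb R^{d'}$, indexed by $\zeta\in\mathbb R^{d'}$ with $\|\zeta\|\le D$, has two properties.*

*(i) $F_\zeta$ is $(1-\epsilon)$-strongly convex and $(\kappa+\epsilon)$-smooth. Its oracle is unbiased with variance at most $(1+\epsilon)\sigma^2$. Its minimizer has norm at most $\sigma/\sqrt\tau$, and the second component of the minimizer is within $\epsilon$ of $\zeta$.*

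*(ii) A run of any algorithm agrees with an ideal run with probability at least $1-\epsilon$. In the ideal run, each reply in rounds $1,\dots,N$ is a function of the query and a seed whose law does not involve $\zeta$. Each later reply is a function of the query, the seed and a fresh sample $Y\sim\mathcal N(\zeta,\sigma^2I/d')$.*

We establish three propositions and then prove the lemma. Set $\ell=\kappa-1$ and
$$\rho_j=\frac{\theta^j}2,\qquad a_1^2=\frac{\theta\sigma^2}{9\tau\kappa},\qquad a_{j+1}^2=\theta^2a_j^2\Big(1-\frac{(1-\theta)\theta^{j-1}}2\Big),\qquad A^2=\sqrt\kappa\,a_{N+1}^2.$$
Since $\sum_{j\ge1}(1-\theta)\theta^{j-1}=1$,
$$\tfrac12\theta^{2j-2}a_1^2\le a_j^2\le\theta^{2j-2}a_1^2.\tag{4}$$
Also $\sqrt\kappa(a_j^2-a_{j+1}^2)=(1+\theta+\theta\rho_j)a_j^2$, which telescopes to
$$\sum_{i=j}^N(1+\theta+\theta\rho_i)a_i^2+A^2=\sqrt\kappa\,a_j^2.\tag{5}$$

The chain has variables $y_{j,l}$, for levels $j\le N$ and $l\le n$, and one further variable $y_\star$. Write
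$$\bar y_j=n^{-1/2}\sum_ly_{j,l},\qquad\beta_j=\frac{\kappa\theta}\ell\sum_{i=j}^N(1+\rho_i)a_i^2,$$
and define the affine pieces
$$h_{j,l}(y)=\beta_j-\sum_{i<j}a_i\bar y_i-\sqrt{\kappa n}\,a_jy_{j,l},\qquad h_\star(y)=-\sum_{i\le N}a_i\bar y_i-Ay_\star.$$
Let $h$ be their maximum and $H(y)=\min_v\{h(v)+\frac\ell2\|v-y\|^2\}$. This Moreau envelope is convex, Lipschitz and $\ell$-smooth. Moreover, $\nabla H(y)=g$ exactly when $g$ is a convex combination of gradients of pieces that are maximal at $y-g/\ell$.

**Proposition C.2.** *If $y_{j,l}=a_j/\sqrt n$ for all $j,l$ and $y_\star\le A$, then $\nabla H(y)=\nabla h_\star$.*

*Proof of Proposition C.2.* The point $v=y-\nabla h_\star/\ell$ has $v_{j,l}=\kappa a_j/(\ell\sqrt n)$ and $v_\star\le\kappa A/\ell$. By (5),
$$h_{j,l}(v)-h_\star(v)\le\beta_j+\frac\kappa\ell\Big(\sum_{i=j}^Na_i^2-\sqrt\kappa\,a_j^2+A^2\Big)=0.\qquad\square$$

Call $y$ *$j$-blocked* if $y_\star=0$, all levels above $j$ vanish, and $I_j=\{l:y_{j,l}=0\}$ has at least $n/(1+\rho_j)$ elements.

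**Proposition C.3.** *If $y$ is $j$-blocked, then $g=\nabla H(y)$ is supported on levels at most $j$, and $\sum_{l\in I_j}g_{j,l}^2\le(1+\rho_j)\kappa a_j^2$.*

*Proof of Proposition C.3.* Form the envelope using only the pieces of levels at most $j$. Let $g=\sum\lambda_{i,l}\nabla h_{i,l}$ be its gradient at $y$, and let $v=y-g/\ell$. Both vectors vanish beyond level $j$, and $g_{j,l}=-\sqrt{\kappa n}\,a_j\lambda_{j,l}$.

This envelope is invariant under permutations of level $j$. Hence $\lambda_{j,l}$ is constant on $I_j$ and at most $1/|I_j|$ there. This gives the stated norm bound, and also
$$\underline v:=\min_lv_{j,l}\le\frac{(1+\rho_j)\sqrt\kappa\,a_j}{\ell\sqrt n}.$$
At $v$, each omitted piece is at most $\beta_{j+1}-\sum_{i\le j}a_i\bar v_i$, and $\bar v_j\ge\sqrt n\,\underline v$. It therefore exceeds $\max_lh_{j,l}(v)$ by at most
$$\beta_{j+1}-\beta_j+(\sqrt\kappa-1)\sqrt n\,a_j\underline v\le0,$$
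where we used $\kappa\theta=\kappa-\sqrt\kappa$. Thus $g=\nabla H(y)$. $\square$

We now attach the estimation problem. Let $D_0=A/16$. For $(s,u)\in\mathbb R\times\mathbb R^{d'}$, put $t=\|(s-A/4,u)\|$ and
$$\phi_\zeta(s,u)=\mathrm{hub}(s)+\tfrac12\|u\|^2-\psi(t)-\chi(t/D_0)\langle\zeta,u\rangle.$$
Here $\mathrm{hub}'(s)$ is $s$ clipped to $[-A,A]$, and $\psi'(t)=\min\{t,(2D_0-t)_+\}$. The fixed smooth function $\chi$ takes values in $[0,1]$, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$.

The Hessian of the last term is supported on $2D_0\le t\le3D_0$. Its norm is at most $C_0\|\zeta\|/D_0$ for an absolute $C_0\ge1$. Set $D=D_0/C_0$, which by (4) has the size claimed in the lemma. Finally, define
$$f_\zeta(y,u)=H\big((y_{j,l})_{j,l},\,y_\star/2\big)+\phi_\zeta(y_\star,u).$$

**Proposition C.4.** *For $\|\zeta\|\le D$, the function $f_\zeta$ is convex and $\ell$-smooth, and $\|\nabla_yf_\zeta\|$ is bounded independently of $d'$. The minimizer of $\frac12\|(y,u)\|^2+f_\zeta$ is*
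$$y_{j,l}=a_j/\sqrt n,\qquad y_\star=A/4,\qquad u=\zeta,$$
*and has norm at most $\sigma/(3\sqrt\tau)$. Also, $\nabla\phi_\zeta(0,u)=(0,u)$ for every $\zeta\in\mathbb R^{d'}$.*

*Proof of Proposition C.4.* On $t\le3D_0$, the first two terms of $\phi_\zeta$ have Hessian $I$. The other two have Hessians of norm at most $1$, supported in $t\le2D_0$ and $2D_0\le t\le3D_0$ respectively. Elsewhere, the Hessian of $\phi_\zeta$ lies between $0$ and $I$. Since $\phi_\zeta$ is $C^1$ and piecewise $C^2$, it is convex and $2$-smooth. The $H$ term uses only $\ell/4$ of the smoothness in $y_\star$, and $\ell/4+2\le\ell$. Every term has bounded derivative in $y$.

On $t\le D_0$, we have $\nabla\phi_\zeta=(A/4,-\zeta)$. With Proposition C.2, this shows that the stated point is stationary. By (5), its squared norm is at most $\sqrt\kappa\,a_1^2\le\sigma^2/(9\tau)$. Finally, $s=0$ implies $t\ge4D_0$. $\square$

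*Proof of Lemma C.1.*

**Core oracle.** At each query, draw $Y\sim\mathcal N(\zeta,\sigma^2I/d')$. Also draw an independent coin for every $(j,l)$, with success probability
$$c_j=\frac{\rho_j}{2(1+\rho_j)\tau}.$$
Compute $\nabla f_Y(y,u)$. If $y$ is $j$-blocked for some $j$, take the smallest such $j$. For $l\in I_j$, multiply entry $(j,l)$ by $1/c_j$ if its coin succeeds and by $0$ otherwise.

The reply is unbiased because $f_\zeta$ is affine in $\zeta$. At a blocked point it does not involve $Y$. By Proposition C.3 and (4), its variance there is at most
$$\frac{(1+\rho_j)\kappa a_j^2}{c_j}\le9\tau\kappa a_1^2\theta^{j-2}\le\sigma^2.$$
At any other point, the noise is $-\nabla[\chi(t/D_0)\langle Y-\zeta,u\rangle]$. Since $\|u\|\,\|\nabla[\chi(t/D_0)]\|\le C$, its variance is at most $\sigma^2(1+C/\sqrt{d'})^2$.

**Embedding.** Give each of the $Nn+1$ variables its own block of $J$ coordinates, so that $d_0=(Nn+1)J$. Let $P$ select one independent uniform position from each block. Put $\varsigma(x)=x/\sqrt{1+\|x\|^2/B^2}$ and
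$$F_\zeta(x,u)=\tfrac12\|(x,u)\|^2+f_\zeta(P\varsigma(x),u).$$
We have $\|\varsigma\|\le B$ and $\|\nabla\varsigma\|\le1$, and the Jacobian $\nabla\varsigma$ is $C/B$-Lipschitz. Since $\nabla_yf_\zeta$ is bounded, the curvature of $F_\zeta$ lies in $[1-\epsilon,\kappa+\epsilon]$ for large $B$.

Let $(y^*,\zeta)$ be the minimizer in Proposition C.4. As $B\to\infty$, the gradient $\nabla F_\zeta(P^\top y^*,\zeta)$ tends to zero uniformly in $P,J,\zeta$ and $d'$. Strong convexity then gives the claims about the minimizer.

At a query $(x,u)$, let $y=P\varsigma(x)$. Obtain $\tilde y$ by zeroing the entries of modulus at most $\delta$, and call the core oracle at $(\tilde y,u)$. With independent probability $\delta$, add the correction
$$\delta^{-1}\big(\nabla f_\zeta(y,u)-\nabla f_\zeta(\tilde y,u)\big).$$
If the result is $(g_y,g_u)$, return $(x+\nabla\varsigma(x)^\top P^\top g_y,\ u+g_u)$. This is unbiased, and the correction adds variance at most $\ell^2(Nn+1)\delta$. This proves (i) for small $\delta$ and large $d'$.

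**Ideal run.** During round $k\le N$, say that a client *holds* all variables of levels below $k$. It also holds each level-$k$ variable whose coin has succeeded at one of its earlier queries in that round.

Let $E$ be the event that, for every $k\le N$, no client ends round $k$ holding more than $n\rho_k/(1+\rho_k)$ level-$k$ variables. Each count is binomial with mean at most half this number. Hence $\Pr(E)\to1$ as $n\to\infty$. The event depends on the coins only.

In the ideal run, condition the coins on $E$ and omit all corrections. In rounds $k\le N$, also zero every entry of $\tilde y$ that the client does not hold. Every core query in round $k$ is then $k$-blocked. By Propositions C.3 and C.4, the reply involves neither $Y$ nor $\zeta$. It depends on $P$ only through the positions of variables held after that query. So the ideal run has the form in (ii), with $P$ and the coins as its seed.

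Fix the coins. By induction, each ideal query in these rounds is independent of the positions of the variables that its client does not hold. The vector $\varsigma(x)$ has at most $B^2/\delta^2$ entries of modulus above $\delta$. The extra zeroing therefore changes a given query with probability at most $B^2/(\delta^2J)$. The two runs can thus be coupled to differ with probability at most
$$\Pr(E^c)+MT\delta+\frac{MTB^2}{\delta^2J}.$$
Choosing $n,B,\delta,J$ in that order makes this at most $\epsilon$. $\square$

### C.2 Proof of Theorem C.5

**Theorem C.5.** *Let Assumptions 2.1–2.3 hold, with $\kappa\ge4$ and $\Lambda\ge1$. For every integer $0\le N\le K$,*
$$n_{\rm eff}\le\tau\big[S(K-N)+C\sqrt\kappa\,\theta^{-2N}\big].$$

*Proof of Theorem C.5.* Apply Lemma C.1, after rescaling, with nearby parameters $\mu'>\mu$, $L'<L$ and $\sigma'<\sigma$. For small $\epsilon$, its instances satisfy Assumptions 2.2 and 2.3. The claimed bound is continuous in these parameters, so we drop the primes.

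Under (Q), let $Q(v)=(1+q)v$ with probability $1/(1+q)$, and $Q(v)=0$ otherwise. This satisfies Assumption 2.1.

Draw the coordinates of $\zeta$ independently with density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$, where $a=D/\sqrt{d'}$. The prior $\Pi$ satisfies $\mathbb E\|\nabla\ln\Pi(\zeta)\|^2=\pi^2d'^2/D^2$. Let $\hat\zeta$ be the second component of $\hat w$, projected onto the ball of radius $D$.

Consider the ideal run. For client $m$ in round $k>N$, let
$$Z_{k,m}=\frac{\sqrt{d'}}{\sigma\sqrt\tau}\sum_{i=1}^\tau(Y_{k,m,i}-\zeta)\sim\mathcal N(0,I).$$
Integration by parts in $\zeta$ gives
$$\mathbb E\Big\langle\hat\zeta-\zeta,\ \nabla\ln\Pi(\zeta)+\frac{\sqrt{\tau d'}}\sigma\sum_{k>N,\,m}Z_{k,m}\Big\rangle=d'.\tag{6}$$

Order the messages by $(k,m)$. Let $\mathcal G_{k,m}$ be generated by $\zeta$, the seed, all randomness of the algorithm and quantizer, and the messages through $(k,m)$. Because clients are stateless, later messages depend on $Z_{k,m}$ only through $\mathcal G_{k,m}$. We may therefore replace $Z_{k,m}$ in (6) by $\hat Z_{k,m}=\mathbb E[Z_{k,m}\mid\mathcal G_{k,m}]$. These vectors are martingale differences, so they are orthogonal to one another and to functions of $\zeta$.

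Under (Q), all $r$ calls are erased with probability $1-p$, and then $\hat Z_{k,m}=0$. Hence $\mathbb E\|\hat Z_{k,m}\|^2\le pd'$.

Under (B), we use the Gaussian rate-distortion bound: any reconstruction of $\mathcal N(0,I_{d'})$ from $bd$ bits has mean squared error at least $d'4^{-bd/d'}$. Conditioning on the past gives $\mathbb E\|\hat Z_{k,m}\|^2\le d'(1-4^{-bd/d'})$. Since $d=d_0+d'$, this is $(p+o(1))d'$ as $d'\to\infty$.

In both cases, Cauchy–Schwarz in (6) yields
$$\mathbb E\|\hat\zeta-\zeta\|^2\ge\Big(\frac{\pi^2}{D^2}+\frac{(p+o(1))M\tau(K-N)}{\sigma^2}\Big)^{-1}.$$
Passing to the real run loses at most $4D^2\epsilon$. There, $\|\hat\zeta-\zeta\|\le\|\hat w-w^*\|+\epsilon$. The worst instance is at least as hard as the average one. Let $d'\to\infty$ and then $\epsilon\to0$. $\square$

## D Missing proofs for FedTQ

Translate so that $w^*=0$ and $F(0)=0$. We work under (Q) until the end of Appx. D.2. Put $s^2=\sigma^2/(S\tau)$ and abbreviate $(x_k,y_k,z_k)=(w_k^{\rm ag},w_k^{\rm md},w_k)$.

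The function $f=F-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth, with minimum $f(0)=0$. Define
$$u_k=\nabla f(y_k),\quad e_k=\hat g_k-\nabla F(y_k),\quad\ell_k=\frac{1-\eta_k}{\eta_k},\quad f_k^\pm=f(y_k)\pm\frac{\|u_k\|^2}{2\ell_k}.$$
The numbers $\ell_k$ are nondecreasing and at least $\kappa-1$, so $f_k^-\ge0$. Our potential is
$$\Phi_k=\max\Big\{\mathbb E\|z_k\|^2+\Psi_k,\ \tfrac1{16}\mathbb E\|x_k\|^2\Big\},$$
where $\Psi_0=2\mathbb Ef(y_0)$ and $\Psi_{k+1}=(1-\eta_k)\mathbb Ef_k^-+3\kappa\eta_k^2\mathbb E\|e_k\|^2$.

### D.1 Proof of Lemma D.1

**Lemma D.1.** *Under Assumptions 2.1(Q) and 2.2–2.4, the parameters (2) give*
$$\Phi_{k+1}\le(1-\alpha_k)^2\Big(1+\frac{128\alpha_k^2}S\Big)\Phi_k+\alpha_k^2\Big(1+\frac{3\alpha_k^2}{\bar\alpha^2}\Big)s^2.$$

Two propositions precede the proof.

**Proposition D.2.** *$\hat Q$ is unbiased, with $\mathbb E\|\hat Q(v)-v\|^2\le(1/p-1)\|v\|^2$. A gradient round at $y$ is unbiased, with variance at most $s^2+\|\nabla F(y)\|^2/S$.*

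*Proof of Proposition D.2.* Each call multiplies the mean of the residual by $q/(1+q)$, and its second moment by at most the same factor. The last residual thus has mean $(1-p)v$ and variance at most $p(1-p)\|v\|^2$. This proves the first claim. Averaging over independent clients gives variance at most
$$\frac1M\Big[\frac{\sigma^2}\tau+\Big(\frac1p-1\Big)\Big(\|\nabla F(y)\|^2+\frac{\sigma^2}\tau\Big)\Big].\qquad\square$$

**Proposition D.3.** *For every $k$, $\nu_k\mathbb E\langle u_k,z_k\rangle\ge\mathbb Ef_k^+-(1-\nu_k)\Psi_k$.*

*Proof of Proposition D.3.* For $\ell'\ge\kappa-1$, smoothness and convexity give
$$f(a)\ge f(y)+\langle\nabla f(y),a-y\rangle+\frac{\|\nabla f(a)-\nabla f(y)\|^2}{2\ell'}.$$
Take $y=y_k$, first with $(a,\ell')=(0,\ell_k)$ and then with $(a,\ell')=(y_{k-1},\ell_{k-1})$. We obtain
$$\langle u_k,y_k\rangle\ge f_k^+,\qquad\Big\langle u_k,\ y_k-y_{k-1}+\frac{u_{k-1}}{\ell_{k-1}}\Big\rangle\ge f_k^+-f_{k-1}^-.\tag{7}$$
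For $k\ge1$, the updates imply
$$y_k-x_k=\eta_{k-1}y_k+(1-\eta_{k-1})\Big(y_k-y_{k-1}+\frac{u_{k-1}}{\ell_{k-1}}\Big)+\eta_{k-1}e_{k-1}.$$
The noise $e_{k-1}$ enters $y_k$ with a coefficient of modulus $\nu_k\alpha_{k-1}+(1-\nu_k)\eta_{k-1}\le3\eta_{k-1}$. It is conditionally centered and $\nabla f$ is $\kappa$-Lipschitz, so
$$\mathbb E\langle u_k,e_{k-1}\rangle\ge-3\kappa\eta_{k-1}\mathbb E\|e_{k-1}\|^2.$$
With (7), this gives $\mathbb E\langle u_k,y_k-x_k\rangle\ge\mathbb Ef_k^+-\Psi_k$. The same holds for $k=0$, because $y_0=x_0$ and $f_0^+\le2f(y_0)$. Now use $\nu_kz_k=\nu_ky_k+(1-\nu_k)(y_k-x_k)$. $\square$

*Proof of Lemma D.1.* Drop the index $k$ from the parameters. We have $z_{k+1}=(1-\alpha)z_k-\alpha u_k-\alpha e_k$, and
$$2\alpha(1-\alpha)=(1-\eta)\nu,\qquad(1-\eta)(1-\nu)\le(1-\alpha)^2,\qquad(1-\eta)(f_k^+-f_k^-)=\eta\|u_k\|^2.$$
Expanding the square and applying Proposition D.3 gives
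$$\mathbb E\|z_{k+1}\|^2+\Psi_{k+1}\le(1-\alpha)^2\Phi_k-(\eta-\alpha^2)\mathbb E\|u_k\|^2+(\alpha^2+3\kappa\eta^2)\mathbb E\|e_k\|^2.$$
Here $\alpha^2+3\kappa\eta^2=\alpha^2(1+3\alpha^2/\bar\alpha^2)\le4\alpha^2$. By Proposition D.2,
$$\mathbb E\|e_k\|^2\le s^2+\tfrac2S\,\mathbb E\big(\|u_k\|^2+\|y_k\|^2\big).$$
The $u_k$ term is absorbed by $\eta-\alpha^2=64\alpha^2/S$. Minkowski's inequality and (3) give
$$(\mathbb E\|y_k\|^2)^{1/2}\le(4-3\nu)\sqrt{\Phi_k}\le4(1-\alpha)\sqrt{\Phi_k}.\tag{8}$$
This proves the claimed bound for the first entry of $\Phi_{k+1}$.

For the second entry, use $\langle\nabla F(y),y\rangle\ge\|\nabla F(y)\|^2/\kappa\ge\eta\|\nabla F(y)\|^2$ and $S\ge1$. They give $\mathbb E\|x_{k+1}\|^2\le\mathbb E\|y_k\|^2+\eta^2s^2$. Apply (8) and $\eta\le\alpha$. $\square$

### D.2 Proof of Theorem D.4

**Theorem D.4.** *Under Assumptions 2.1–2.4, FedTQ satisfies*
$$\mathbb E\|\hat w-w^*\|^2\le\frac{C\sigma^2\theta^{2(K-K_1)}}{\mu^2\tau\sqrt\kappa}\quad\text{if }K_1\le K\le K_1+K_0,$$
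$$\mathbb E\|\hat w-w^*\|^2\le\frac{\sigma^2}{\mu^2S\tau(K-K_0-C\Delta)}\quad\text{if }K>K_0+C\Delta.$$
*Under (Q), these bounds hold in every dimension. Under (B), they hold up to an additive $o(1)$ as $d\to\infty$.*

*Proof of Theorem D.4.*

**Steps 1 and 2.** Write $\delta_m=w^m-w$. Given the local iterates, Proposition D.2 and convexity show that a local round with $\lambda\le S/(S+1)$ satisfies
$$\mathbb E\|w^+\|^2\le\frac1M\sum_m\Big(\|w+\lambda\delta_m\|^2+\frac{\lambda^2}S\|\delta_m\|^2\Big)\le(1-\lambda)\|w\|^2+\frac\lambda M\sum_m\|w^m\|^2.$$
An SGD step of size $h\le1/\kappa$ maps a mean squared error $V$ to at most $(1-h)^2V+h^2\sigma^2$.

In step 1, the constant step sizes leave error at most $e^{-\tau/\kappa}V+\sigma^2/\kappa$. A step of size $1/(i+1)$ maps the noise term $\sigma^2/i$ to $\sigma^2/(i+1)$. Each client thus ends with error at most $e^{-\tau/\kappa}V+2\sigma^2/\tau$.

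Measure errors in units of $\sigma^2/\tau$. While the server error is at most $3\Lambda$, each client's error is at most $3$. By induction this always holds, and the server error after $j$ rounds is at most $3+(1+S)^{-j}\Lambda$. Step 1 ends with error at most $4$.

In step 2, we have $h\le1/\kappa$ and $h\tau\le1/2$, so $(1-h)^{2\tau}\le1-h\tau$. In the same units,
$$V_{j+1}\le\Big(1-\frac2{j+8}\Big)V_j+\frac8{(j+8)^2}.$$
Induction gives $V_j\le32/(j+8)$. Hence $\mathbb E\|w\|^2\le32\sigma^2/(\tau\sqrt\kappa)$ after step 2.

**Step 3.** Let $\Gamma_j=j(j+1)/(16\kappa)$ and $\gamma_j=\Gamma_{j+1}-\Gamma_j$, so that $\gamma_j^2\le\Gamma_{j+1}/(4\kappa)$. With $G=\nabla F(y)$, Proposition D.2, smoothness and convexity give
$$\mathbb EF(x^+)\le F(y)-\frac{\|G\|^2}{4\kappa}+\frac{s^2}{8\kappa},\qquad\Gamma_{j+1}F(y)\le\Gamma_jF(x)+\gamma_j\langle G,z\rangle,$$
$$\tfrac12\mathbb E\|z^+\|^2\le\tfrac12\|z\|^2-\gamma_j\langle G,z\rangle+\gamma_j^2\big(\|G\|^2+\tfrac12s^2\big).$$
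Thus $\mathbb E[\Gamma_jF(x)+\frac12\|z\|^2]$ grows by at most $\Gamma_{j+1}s^2/(4\kappa)$ per round. After $\bar k$ rounds,
$$\Phi_0=2\mathbb EF(x)\le16\,\mathbb E\|w\|^2+\frac{\bar ks^2}{2\kappa}\le\frac{C\sigma^2}{\tau\sqrt\kappa}.$$

**Constant weights.** Let $\varrho=(1-\bar\alpha)^2(1+128\bar\alpha^2/S)$. By (3), $\varrho\le1-\bar\alpha$. Since $\theta\ge1/2$,
$$\ln\frac\varrho{\theta^2}\le\frac{2(\kappa^{-1/2}-\bar\alpha)}\theta+\frac{128}{S\kappa}\le\frac{320}{S\sqrt\kappa}.$$
As $K_0\le\frac12\sqrt\kappa\ln S$, we get $\varrho^k\le C\theta^{2k}$ for every real $k\in[0,K_0]$. Lemma D.1 now gives, for $k\le\lceil K_0\rceil$,
$$\Phi_k\le\varrho^k\Phi_0+4\bar\alpha s^2\le\frac{C\sigma^2}{\tau\sqrt\kappa}\max\{\theta^{2k},1/S\}.\tag{9}$$
This proves the first bound.

**Decreasing weights.** Let $U_t=t^2\Phi_k/s^2$, where $k=\lceil K_0\rceil+t-t_0$. We have $\sqrt\kappa\le t_0\le C\sqrt\kappa$, so (9) gives $U_{t_0}\le Ct_0$. Lemma D.1 becomes
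$$U_{t+1}\le\Big(1+\frac{128}{S(t+1)^2}\Big)U_t+1+\frac{3t_0^2}{(t+1)^2}.$$
The product of the multipliers is at most $\exp(128/(St_0))\le e$, so $U_t\le Ct$. Substituting this back and summing gives
$$U_t\le t+X,\qquad X=C\sqrt\kappa+\frac CS\ln\frac t{t_0}.$$
Therefore $\Phi_k\le s^2(t+X)/t^2\le s^2/(t-X)$ whenever $t>X$. At termination, $t\ge K-K_1-K_0$ and $t/t_0\le1+K$. Since $K_1\le C\Delta$, the second bound follows.

**Rule (B).** For each upload, the server sends $\lfloor2^{bd}/(d^2+1)\rfloor$ fresh uniform unit vectors. The client selects the one, $V$, best aligned with $v$. Independently, it rounds $\|v\|$ without bias to an adjacent multiple $\hat a$ of $1/d$. Set $\hat Q(v)=\hat aV/m_d$, where $m_d$ is the expected largest inner product with a fixed unit vector.

By symmetry, $\hat Q$ is unbiased. For fixed $t\in(0,1)$, a uniform unit vector has first coordinate above $t$ with probability $(1-t^2)^{d/2+o(d)}$. Hence $\liminf_dm_d^2\ge1-4^{-b}=p$, and
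$$\mathbb E\|\hat Q(v)-v\|^2\le(1/p-1)\|v\|^2+o(1)(1+\|v\|^2).$$
The run has a fixed number of steps, so all second moments are bounded independently of $d$. Each inequality above therefore changes by an additive $o(1)$.

The message fits the budget whenever $\|v\|\le d$. Otherwise, the client sends an arbitrary symbol. By Markov's inequality, this happens during the run with probability $o(1)$. Projecting the output onto the original ball of radius $R$ bounds the loss on that event and never increases the error. $\square$

### D.3 Proof of Corollary 4.1

In Theorem C.5, take $N=\min\{K,\lfloor K_0\rfloor\}$. Then $\theta^{-2N}\le S$ and $K-N\le(K-K_0)_++1$, which gives the upper bound on $n_{\rm eff}$. The lower bound follows from Theorem D.4 when it is positive, and is trivial otherwise.

For the last claim, take $N=K$ in Theorem C.5. The extra hypothesis gives $K_1\le3\lceil\sqrt\kappa\rceil$, so $\theta^{-2K_1}\le C$. The first bound of Theorem D.4 then matches. $\square$

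## E Discussion

In the model of Section 2, rounds and quantization have separate exact costs: the first $K_0$ rounds contribute almost no samples, and a fraction $p$ of the later samples is retained.

The result has four limits.

* The exact constant concerns squared distance. The lower bound transfers to objective error by strong convexity, but we do not identify the constant there.
* The hard instance needs large dimension, and its oracle need not be the gradient of a smooth sample loss. Lower dimension or more structure may permit fewer rounds.
* The factor $p$ relies on stateless clients. For clients with memory, we prove only the lower bound with $p=1$.
* The absolute constants are large, and the code used under (B) has exponential size.

Finding the exact error inside the $\mathcal O(\sqrt\kappa)$ transition window remains open.
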